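\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\Credit}{\textsc{Credit}}

\title{Buried Arms: What a Learned Oracle Can Cost an Index Policy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online hyperparameter optimization, an oracle proposes configurations and a bandit policy divides requests among the $K_t=\lceil t^\beta\rceil$ admitted so far. We study the policy's regret against the best admitted arm, in the worst case over instances and oracles. When the oracle ignores the history, the IMOSS policy of Abraham, Nguyen and Devatine attains the optimal order $\sqrt{K_TT}$. When the oracle may read the history, we show that IMOSS loses a polynomial factor, and we determine its exponent. At the default parameters the regret is $T^{53/64+o(1)}$ instead of $T^{3/4}$. This refutes their allocation lemma as stated, although their quantile-regret theorem remains true.
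We then consider every optimistic index that scores an arm from its own rewards, its admission number and the clock, subject to a monotonicity and a calibration condition. For any such index, the worst-case regret against history-free oracles, multiplied by the worst-case regret against oracles refitted $R$ times, is $\Omega(K_TT\log R)$ for $2\le R\le T$. A restart-free anytime index attains this entire trade-off up to constants.
\end{abstract}

\section{Introduction}

A system that tunes itself on live traffic has two jobs: inventing configurations, and deciding which known configuration serves the next request. The IMABO framework of Abraham, Nguyen and Devatine~\cite{imabo} gives the first job to an oracle and the second to a bandit policy, and lets the two be chosen independently. Their policy, IMOSS, runs the minimax-optimal MOSS index on a set of $K_t\approx t^\beta$ arms. They show that once the oracle has proposed an arm above a fixed quantile of the search space, the remaining regret against that quantile is $O(\sqrt{K_TT})$.

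A learned oracle is meant to keep improving after it has passed any fixed quantile. The natural strengthening is therefore the same bound against the \emph{best arm admitted so far}, which would say that the policy cashes in whatever the oracle finds. The oracle ablation of~\cite{imabo} measures this quantity, and their allocation lemma comes close to asserting the bound.

We show that the strengthening fails, and we determine how much of it a better index can recover. An index occasionally \emph{buries} a good arm: after an unlucky start, its score falls below that of a worse arm and it is not served again. MOSS is tuned to make this rare enough for one comparator. An oracle that reads the history can offer a ladder of slightly better arms and stop at the first one that is buried. Our contributions are the following.
\begin{itemize}
\item We find the exact worst-case exponent of IMOSS, for all values of its parameters and every polynomial budget of oracle refits (Theorem~\ref{thm:imoss}). The example contradicts Lemma~1 of~\cite{imabo} as stated. We also identify a condition on the reference arm under which the bound does hold, and which suffices for their main theorem.
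\item We prove a lower bound for a class of per-arm indices that contains IMOSS, UCB1 and KL-UCB (Theorem~\ref{thm:index}). Within this class, an index that is minimax optimal against history-free oracles loses a factor $\log T$ against some history-dependent oracle. An index with the gap-dependent guarantee of MOSS loses a power of $T$.
\item We match the resulting trade-off with a simple index that also keeps the quantile guarantee of IMOSS (Theorem~\ref{thm:credit}). On an explicit hill-climbing problem, it has sublinear quantile regret while IMOSS has linear quantile regret (Proposition~\ref{prop:hill}).
\end{itemize}

\section{Related Work}

Our question combines bandits over a changing arm set with the study of rare failures of index policies.

\paragraph{Quantile regret and many good arms.}
Chaudhuri and Kalyanakrishnan~\cite{ck} study quantile regret when arms come from a fixed reservoir. Lower bounds on the cost of not knowing the fraction of good arms appear in~\cite{zn,deheide,ji}. In these works the comparator is fixed before any reward is seen. The same is true of the main theorem of~\cite{imabo}, although there the proposals may depend on the history.

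\paragraph{Arriving and sleeping arms.}
Regret against the best available arm is the usual criterion for stochastic sleeping bandits~\cite{kleinberg} and for bandits with arriving arms~\cite{ghalme,zheng}. A UCB index with a $\log t$ exploration rate gives $O(\sqrt{KT\log T})$~\cite{kleinberg}. Nguyen and Mehta~\cite{nm} bound per-action regret, and their high-probability upper bounds carry an extra $\sqrt{\log K}$ when the adversary is not oblivious. We are not aware of a published lower bound that isolates the cost of choosing the arriving arms from past rewards.

\paragraph{Tails of the regret.}
Standard index policies have polynomial regret tails~\cite{ams,fg}, and small expected regret limits how light the tail can be~\cite{gl}. The change of measure in Theorem~\ref{thm:index} is of the kind used in those results. What we add is the ladder, which turns a rare event into expected regret, and an averaging argument that makes it work when the index treats each arm and each reward level differently. Simchi-Levi, Zheng and Zhu~\cite{slzz} obtain light tails from a bonus inversely proportional to the number of pulls, and our matching index borrows that shape. Our upper bound for IMOSS uses the peeling argument of~\cite{moss,dp}. It also counts only improvements of a fixed size, as Blum and Hardt~\cite{bh} do for leaderboards.

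\paragraph{Limits of local indices.}
Gore and Kalyanakrishnan~\cite{gore} show that, on a fixed arm set, an index that sees only its own arm and is updated only when that arm is pulled cannot have polylogarithmic regret. The indices we study also see the clock and the horizon, and some of them are minimax optimal on fixed arm sets. Their limitation comes from the oracle.

\section{Allocation Regret with a Learned Oracle}
\label{sec:setting}

We use the protocol of~\cite{imabo}. Each configuration has an unknown reward distribution on $[0,1]$, and pulls are independent. Fix $\beta\in(0,1)$. By the end of round $t$, exactly $K_t=\lceil t^\beta\rceil$ distinct configurations have been admitted, and we number these arms in order of admission. In an \emph{expansion} round, the oracle proposes a new arm, which is served once. In an \emph{exploitation} round, the policy serves an admitted arm. We omit the warm-up of~\cite{imabo}, which concerns only the first ten admissions.

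Let $\mu_i$ be the mean of arm $i$, $\hat\mu_{i,s}$ the average of its first $s$ rewards, $x_t$ the arm served in round $t$, and $\mu_t^*=\max_{i\le K_t}\mu_i$. The \emph{allocation regret} is
\[
\mathcal A_T=\sum_{t=1}^T(\mu_t^*-\mu_{x_t}).
\]
It is the policy's share of the loss. Indeed, let $\mu_\rho$ be the top-$\rho$ quantile of the means under a baseline distribution $P_0$. For every $\rho$, the quantile regret of~\cite{imabo} satisfies
\[
\mathcal R_T^{\rho,+}=\sum_{t=1}^T(\mu_\rho-\mu_{x_t})_+\le\sum_{t=1}^T(\mu_\rho-\mu_t^*)_++\mathcal A_T,
\]
and the first sum on the right involves only the proposals.

An oracle has \emph{$R$ refits} if it reads the history only at the start of $R$ rounds fixed in advance. Each proposal is a function of what it has read so far and of its private randomness. The refits divide the proposals into at most $R+1$ \emph{batches}. The uniform oracle of~\cite{imabo} has no refits, while their learned oracles are refitted before each proposal.

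For a given policy, $\Reg_R(T)$ is the supremum of $\E[\mathcal A_T]$ over all search spaces and all oracles with at most $R$ refits. It is nondecreasing in $R$. For $R\ge K_T-1$ the oracle is unrestricted, and we write $\Reg_\infty(T)$. As usual for a worst case, the instance and the oracle may be designed for the given horizon and policy. The oracle never sees a future reward. For large $T$, every policy has $\Reg_0(T)\ge c_1\sqrt{K_TT}$ by the standard argument, recalled in Appendix~\ref{app:index}.

\section{Index Policies with an Oracle}

\subsection{IMOSS}

For $\alpha>0$ and $n>0$, write
\[
b_n(s)=\sqrt{\frac{1+\alpha}{2}\cdot\frac{\log_+(n/s)}{s}},\qquad \log_+=\max(\log,0).
\]
In exploitation round $t$, IMOSS gives an arm $i$ with $s$ pulls the index $\hat\mu_{i,s}+b_{t/K_t}(s)$ and serves a maximizer.

\begin{theorem}
\label{thm:imoss}
Fix $\alpha>0$ and $\beta\in(0,1)$. IMOSS satisfies the following.
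\begin{enumerate}
\item[(a)] For each $p\in[1,2+2\alpha)$ there is a constant $C$ such that, for all $T$ and $R$,
\[
\Reg_R(T)\le C\sqrt{K_TT}\,\min\Big\{(R+1)^{1/p},\ T^{(1-\beta)/(2p+2)}\Big\}.
\]
\item[(b)] If $R=\lfloor T^r\rfloor$ with $0<r\le\beta$, then
\[
\Reg_R(T)=T^{(1+\beta)/2+\delta^*+o(1)},\qquad
\delta^*=\min\Big\{\frac{r}{2+2\alpha},\ \frac{1-\beta}{6+4\alpha}\Big\}.
\]
The case $r=\beta$ gives $\Reg_\infty(T)$.
\end{enumerate}
\end{theorem}

With $R=0$, part (a) shows that IMOSS is optimal against history-free oracles. At the defaults $\alpha=0.1$ and $\beta=1/2$, part (b) raises the exponent from $3/4$ to $53/64$, and $T^{11/64}$ refits already suffice for this.

\paragraph{Consequence for the allocation lemma.}
Lemma~1 of~\cite{imabo} considers a stopping time $\tau$ and a reference arm $g$ that is chosen from the history before $\tau$ and is active from $\tau$ onward. It asserts that the expected sum of $(\mu_g-\mu_{x_t})_+$ over exploitation rounds $t\ge\tau$ is $O(\sqrt{K_TT})$. Our example meets these hypotheses with $\tau=\lceil T/2\rceil$, and the sum is polynomially larger. Their proof applies a deviation bound to all empirical means of $g$, including those already seen when $g$ was chosen. The bound is valid for a reference arm that is designated when it is admitted. This is the only case their Theorem~1 needs, and we confirm that theorem in Appendix~\ref{app:upper}.

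\subsection{Per-Arm Indices}

We next ask whether another index would do better. At horizon $T$, a \emph{per-arm index policy} gives arm $i$ in round $t$ a score $I(i,t;r_1,\dots,r_s)$, where $r_1,\dots,r_s$ are the rewards of that arm so far. Each exploitation round serves a maximizer, with arbitrary tie-breaking. The function $I$ may depend on $T$, $\beta$ and $R$. Writing $\bar r$ for the average of the rewards, we require three conditions.
\begin{enumerate}
\item[(I1)] \emph{Optimism:} $I\ge\bar r$.
\item[(I2)] \emph{Monotonicity:} $I(i,t;r_1,\dots,r_s)\le I(i,t';r_1,\dots,r_s)$ if $t\le T/2$ and $3T/4\le t'\le T$.
\item[(I3)] \emph{Calibration:} $I\le\bar r+\sqrt{K_T/T}$ if $s\ge T/2$.
\end{enumerate}
For large $T$, the class contains IMOSS, MOSS~\cite{moss}, UCB1~\cite{ucb} and KL-UCB~\cite{klucb}. It also allows bonuses that depend on an arm's age or empirical variance. It does not contain Thompson sampling, or rules that score one arm using the statistics of another.

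A \emph{$\Delta$-instance} is a fixed sequence of arms in which the first is best and every other is worse by exactly $\Delta$. The next theorem says that an index which dismisses such arms cheaply can be made to lose order $\Delta$ per round.

\begin{theorem}
\label{thm:index}
There are constants $c,M_0,T_0>0$, depending only on $\beta$, with the following property. Let $T\ge T_0$ and $\Delta\ge2\sqrt{K_T/T}$, and let $M$ be an integer with
\[
M_0\le M\le\min\{R,\ \sqrt{K_T},\ 1/(20\Delta)\}.
\]
If a per-arm index policy has $\E[\mathcal A_T]\le cK_T\log(M)/\Delta$ on every $\Delta$-instance, then $\Reg_R(T)\ge cT\Delta$.
\end{theorem}

From now on, let $\Lambda_R=\log(2+\min\{R,T\})$.

\begin{corollary}
\label{cor:product}
Consider any per-arm index policy.
\begin{enumerate}
\item[(a)] There is $c'>0$, depending only on $\beta$, such that for all large $T$ and all $R$,
\[
\Reg_0(T)\cdot\Reg_R(T)\ \ge\ c'K_TT\Lambda_R.
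\]
\item[(b)] For every $C_0>0$ there is $\delta>0$, depending only on $C_0$ and $\beta$, such that the following holds for all large $T$. If
\[
\E[\mathcal A_T]\le C_0\frac{K_T}{\Delta}\log\Big(2+\frac{T\Delta^2}{K_T}\Big)
\]
for every $\Delta>0$ and every $\Delta$-instance, then $\Reg_\infty(T)\ge cT^\delta\sqrt{K_TT}$.
\end{enumerate}
\end{corollary}

The hypothesis of part (b) is the form of the gap-dependent guarantee of MOSS~\cite{dp}. A polynomial loss is thus forced on every index in the class that shares this guarantee.

\subsection{A Matching Index}

Algorithm~\ref{alg:credit} adds the same credit $B_t$ to the total reward of every arm. Under the MOSS bonus, the depth to which an index can sink below the true mean has a polynomial tail. Under this bonus the tail is exponential.

\begin{algorithm}[ht]
\caption{\Credit\ ($\beta$, $A$)}
\label{alg:credit}
\begin{algorithmic}[1]
\FOR{$t=1,2,\dots$}
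\IF{fewer than $t^\beta$ arms have been admitted}
\STATE admit and serve the oracle's proposal
\ELSE
\STATE $B_t\gets A\,t^{(1-\beta)/2}$
\STATE serve an arm maximizing $\hat\mu_{i,s_i}+B_t/s_i$, where $s_i$ is the number of pulls of arm $i$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:credit}
There is a constant $C$, depending only on $\beta$, such that for all $A\ge1$, $T$ and $R$, the policy \Credit\ satisfies
\[
\Reg_R(T)\le C\sqrt{K_TT}\,\Big(A+\frac{\Lambda_R}{A}\Big).
\]
If each proposal has mean at least $\mu_\rho$ with conditional probability at least $p_\rho$, then also
\[
\E[\mathcal R_T^{\rho,+}]\le C\big(p_\rho^{-1/\beta}+A\,T^{(1+\beta)/2}\big).
\]
\end{theorem}

\Credit\ is a per-arm index policy whenever $2A\le T^\beta$. For $1\le A\le\sqrt{\Lambda_R}$, Theorem~\ref{thm:credit} and Corollary~\ref{cor:product} therefore give the optimal trade-off in this class, up to constants:
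\[
\big(\Reg_0(T),\ \Reg_R(T)\big)\asymp\sqrt{K_TT}\cdot\big(A,\ \Lambda_R/A\big).
\]
Table~\ref{tab:summary} lists its two endpoints next to IMOSS.

\begin{table}[ht]
\centering
\caption{Order of the worst-case allocation regret, divided by $\sqrt{K_TT}$.}
\label{tab:summary}
\begin{tabular}{lcc}
\toprule
Policy & No refits & Unrestricted oracle\\
\midrule
IMOSS with $\alpha=0.1$, $\beta=1/2$ & $1$ & $T^{5/64+o(1)}$\\
Best per-arm index that is optimal without refits & $1$ & $\log T$\\
Best per-arm index against unrestricted oracles & $\sqrt{\log T}$ & $\sqrt{\log T}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Practical Usage}

\subsection{A hill-climbing toy problem}
\label{sec:hill}

A buried arm costs more than its gap when the oracle needs it as a stepping stone. Take $\alpha=0.1$, $\beta=1/2$, $\Delta=T^{-1/5}$ and $L=\lfloor1/(2\Delta)\rfloor$. The search space contains a path $z_0,\dots,z_L$, where $z_m$ has mean $1/2+m\Delta$. Its reward is constant for even $m$ and Bernoulli for odd $m$. All other configurations pay zero and carry an atomless $P_0$-mass of $1-T^{-2}$. The remaining mass is uniform on the path, and $\rho$ is chosen so that $\mu_\rho$ is the mean of $z_L$.

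The oracle first proposes $z_0$. Afterwards, its incumbent is the arm of highest empirical mean among those served more than $N'=\lceil8\Delta^{-2}\log T\rceil$ times. If the incumbent has a successor on the path that has not been admitted, the oracle proposes it. Otherwise it draws a new configuration from $P_0$.

\begin{proposition}
\label{prop:hill}
On this problem, IMOSS has $\E[\mathcal R_T^{\rho,+}]\ge(1/2-o(1))T$, whereas \Credit\ with $A=1$ has $\E[\mathcal R_T^{\rho,+}]=O(T^{19/20}\log T)$.
\end{proposition}

This is consistent with the theorem of~\cite{imabo}, whose bound is vacuous when good configurations are this rare.

\subsection{Choosing the index and the refit schedule}

Raising $\alpha$ reduces the exponent $\delta^*$, but no fixed value removes it. Refitting less often is more effective: with $O(\log T)$ refits, Theorem~\ref{thm:imoss}(a) limits the loss of IMOSS to a factor $O(\sqrt{\log T})$. \Credit\ with $A=1$ needs neither $T$ nor $R$. It loses $O(\log\log T)$ under the same refit budget and $O(\log T)$ in general. Its drawback is that even a very poor arm can cost order $B_T$, so IMOSS can be cheaper when gaps are large. These are worst-case comparisons. We do not claim that the three learned oracles of~\cite{imabo} realize the worst case.

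\section{Conclusion}

We studied whether the guarantee of IMOSS extends from a fixed quantile to the best arm the oracle has found. It does for history-free oracles. For history-dependent oracles it fails by a power of $T$, which we determined. Changing the index reduces the loss to a logarithm, and within the class (I1)--(I3) the trade-off between the two kinds of oracle is now known up to constants for every number of refits.

Our lower bounds use purpose-built oracles and some arms with constant rewards. Theorem~\ref{thm:index} also relies on each score being computed from a single arm, and we make no such claim for policies that couple the arms. It would be useful to know on which landscapes the density-based and surrogate-based oracles used in practice behave like a ladder.

\appendix
\section{Theoretical Analysis}

The proofs come in three stages. We first show that, for both policies, the regret is controlled by how far the index of the comparator can sink below its mean. This gives the upper bounds. We then build a ladder against IMOSS, using an explicit probability of burial. Finally we build a ladder against an arbitrary index, where that probability must be deduced from the regret on $\Delta$-instances.

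We attach to each arm, on admission, an infinite i.i.d.\ sequence of rewards. A randomly selected arm $J$, possibly undefined, is \emph{fresh} if each event $\{J=i\}$ is determined by the oracle's private randomness and the history before arm $i$ is admitted. Given $J=i$ and its configuration, the rewards of a fresh arm are still i.i.d. Bounds for a single arm therefore apply to it. Constants $C$ may change from line to line and never depend on $T$, $R$, $A$ or the instance.

\subsection{Upper bounds}
\label{app:upper}

\begin{lemma}[Deviations of one arm]
\label{lem:one}
Let $\hat\mu_s$ be the empirical means of i.i.d.\ variables in $[0,1]$ with mean $\mu$. For $n,y,B>0$ and $0<q<1+\alpha$:
\begin{enumerate}
\item[(a)] $\P(\exists s:\hat\mu_s+b_n(s)<\mu-y)\le C_{\alpha,q}(ny^2)^{-q}$.
\item[(b)] $\E\sum_{s\ge1}(\hat\mu_s+b_n(s)-\mu-n^{-1/2})_+\le C_\alpha\sqrt n$.
\item[(c)] For either sign, $\P(\exists s:\pm s(\hat\mu_s-\mu)>B+sy)\le e^{-8By}$.
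\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\gamma=(1+\alpha)/q>1$. If the event occurs at some $s\in[\gamma^j,\gamma^{j+1})$, then $s(\mu-\hat\mu_s)$ exceeds
\[
u_j=\sqrt{\tfrac{1+\alpha}{2}\gamma^j\log_+(n/\gamma^{j+1})}+\gamma^jy.
\]
By Hoeffding's maximal inequality, this has probability at most
\[
e^{-2u_j^2/\gamma^{j+1}}\le(\gamma^{j+1}/n)^q e^{-2\gamma^{j-1}y^2}
=\gamma^q(ny^2)^{-q}\,v_j^q e^{-2v_j/\gamma},\qquad v_j=\gamma^jy^2.
\]
The $v_j$ form a geometric sequence, so $\sum_j v_j^qe^{-2v_j/\gamma}$ is bounded in terms of $q$ and $\gamma$ alone.

(b) We have $\sum_sb_n(s)\le\int_0^nb_n(s)\,ds=C_\alpha\sqrt n$. With $\varepsilon=n^{-1/2}$, Hoeffding's inequality gives
\[
\sum_s\E(\hat\mu_s-\mu-\varepsilon)_+\le\int_\varepsilon^\infty\sum_se^{-2su^2}\,du\le\frac1{2\varepsilon}.
\]

(c) By Hoeffding's lemma, $\exp(\pm8ys(\hat\mu_s-\mu)-8y^2s)$ is a supermartingale starting at $1$. It exceeds $e^{8By}$ on the event, so Ville's inequality applies.
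\end{proof}

We split the horizon into blocks $(T'/2,T']$ with $T'=T/2^j\ge1$. On one block, put $n'=(T')^{1-\beta}$ and $B=A(T'/2)^{(1-\beta)/2}$. Then $n'/4\le t/K_t\le n'$ and $B\le B_t\le2B$ throughout the block. Define the \emph{depth} of arm $i$ by
\[
Y_i=\sup_s\big(\mu_i-\hat\mu_{i,s}-b_{n'/4}(s)\big)_+\ \text{ for IMOSS},\qquad
Y_i=\sup_s\big(\mu_i-\hat\mu_{i,s}-B/s\big)_+\ \text{ for \Credit}.
\]
Let $J$ be fresh, with $Y_J=0$ when $J$ is undefined. For $1\le p<2+2\alpha$, Lemma~\ref{lem:one} gives
\begin{equation}
\label{eq:depth}
\E[Y_J^p]\le C(n')^{-p/2}\ \text{ for IMOSS},\qquad
\P(Y_J>y)\le e^{-8By}\ \text{ for \Credit}.
\end{equation}
Set $V_t=\max_{i\le K_t}(\mu_i-Y_i)$. This level is nondecreasing in $t$, and in each exploitation round of the block the served arm has index at least $V_t$.

\begin{lemma}[Regret below the level]
\label{lem:block}
The expected sum of $(V_t-\mu_{x_t})_+$ over the block is at most $C(T')^{(1+\beta)/2}$ for IMOSS, and at most $CA(T')^{(1+\beta)/2}$ for \Credit.
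\end{lemma}

\begin{proof}
Expansion rounds contribute at most $K_{T'}$. For IMOSS, serving arm $i$ after $s$ pulls contributes at most
\[
(n')^{-1/2}+\big(\hat\mu_{i,s}+b_{n'}(s)-\mu_i-(n')^{-1/2}\big)_+.
\]
Each pair $(i,s)$ occurs at most once. By Lemma~\ref{lem:one}(b), the expected total is at most $T'/\sqrt{n'}+CK_{T'}\sqrt{n'}$.

For \Credit, let $t_i$ be the last exploitation round of the block that serves arm $i$, and let $s_i$ be its number of earlier pulls. The arm has at most $s_i$ exploitation pulls in the block, and $\hat\mu_{i,s_i}+2B/s_i\ge V_{t_i}$. Since $V_t$ is nondecreasing, these pulls contribute at most
\[
s_i(V_{t_i}-\mu_i)_+\le2B+s_i/B+W_i,\qquad
W_i=\sup_s\big(s(\hat\mu_{i,s}-\mu_i)-s/B\big)_+.
\]
Lemma~\ref{lem:one}(c) gives $\P(W_i>u)\le e^{-8u/B}$, so $\E W_i\le B/8$. As $\sum_is_i\le T'$, the expected total is at most $3K_{T'}B+T'/B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:imoss}(a) and Theorem~\ref{thm:credit}]
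We may assume $R\le T$. By Lemma~\ref{lem:block}, it remains to bound $\E[\mu_t^*-V_t]$ for a fixed round $t$ of a block.

\paragraph{Step 1: one candidate per batch.}
In each batch, take the earliest best arm among those admitted by round $t$. A whole batch is determined before any of its arms is served, so these candidates are fresh. There are at most $R+1$ of them, and one has mean $\mu_t^*$. Hence $\mu_t^*-V_t$ is at most their largest depth. By~\eqref{eq:depth},
\[
\E[\mu_t^*-V_t]\le\frac{C(R+1)^{1/p}}{\sqrt{n'}}\ \text{ for IMOSS},\qquad
\E[\mu_t^*-V_t]\le\frac{1+\log(R+1)}{8B}\ \text{ for \Credit}.
\]

\paragraph{Step 2: one candidate per reward level.}
Fix $y\in(0,1]$. For each integer $0\le m\le1/y$, take the first arm with mean at least $my$. These candidates are also fresh, and there are at most $2/y$ of them. One is admitted by round $t$ and has mean at least $\mu_t^*-y$. For IMOSS, this gives
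\[
\E[\mu_t^*-V_t]\le y+Cy^{-1/p}/\sqrt{n'}.
\]
With $y=(n')^{-p/(2p+2)}$, the right side is at most $C(n')^{-1/2+1/(2p+2)}$. Summing the bounds of Steps 1 and 2 over rounds, and then over the geometrically shrinking blocks, proves both claims about $\Reg_R$.

\paragraph{Step 3: a fresh reference arm.}
Let $J$ be fresh. In every round from its admission onward,
\[
(\mu_J-\mu_{x_t})_+\le Y_J+(V_t-\mu_{x_t})_+.
\]
By~\eqref{eq:depth} and Lemma~\ref{lem:block}, the expected sum is $O(\sqrt{K_TT})$ for IMOSS and $O(A\sqrt{K_TT})$ for \Credit, whatever the oracle. The first arm with mean at least $\mu_\rho$ is fresh. Under the coverage condition, the expected number of rounds before its admission is at most $\sum_te^{-p_\rho t^\beta}=O(p_\rho^{-1/\beta})$, as in~\cite{imabo}. This completes Theorem~\ref{thm:credit} and confirms Theorem~1 of~\cite{imabo}.
\end{proof}

\subsection{The ladder against IMOSS}

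In the rest of the paper, $K=K_T$, $n=T^{1-\beta}$, and $T$ is large. Arm $i$ is admitted in round $\lfloor(i-1)^{1/\beta}\rfloor+1$. So there is $G\ge1$, depending only on $\beta$, such that each admission up to round $T$ is followed by the next within $Gn$ rounds. Also $Kn\le2T$, and $t/K_t\le n$ for all $t\le T$. A \emph{coin} is a Bernoulli arm, a \emph{guard} is an arm with a constant reward, and a \emph{null arm} always pays zero.

\begin{lemma}[Burial]
\label{lem:bury}
Let $0<\delta<(1-\beta)/2$, $h=T^\delta$, $\Delta=h/\sqrt n$ and $N=\lceil\Delta^{-2}\rceil$. Call a coin of mean $\theta$ \emph{buried} if $\hat\mu_N+b_n(N)<\theta-\Delta$.
\begin{enumerate}
\item[(a)] If a guard of value $\theta-\Delta$ was admitted before a buried coin, IMOSS serves that coin at most $N$ times up to round $T$.
\item[(b)] Uniformly over $\theta$ in any interval that shrinks to $1/2$ as $T\to\infty$, the coin is buried with probability at least $h^{-2-2\alpha-o(1)}$.
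\end{enumerate}
\end{lemma}

\begin{proof}
After $N$ pulls, a buried coin has index below $\theta-\Delta$ in every round $t\le T$. The guard's index is at least $\theta-\Delta$. This proves (a).

For (b), note that $n/N\le h^2$, so
\[
\sqrt N\,(b_n(N)+\Delta)\le z:=\sqrt{(1+\alpha)\log h}+2.
\]
The coin is therefore buried if its number of successes lies in $[N\theta-(z+1)\sqrt N,\ N\theta-z\sqrt N)$. This interval contains at least $\lfloor\sqrt N\rfloor$ integers $k$. By Stirling's formula, each has probability at least a constant times $N^{-1/2}e^{-N\kl(k/N,\theta)}$, where $\kl$ is the Bernoulli divergence. Both $k/N$ and $\theta$ tend to $1/2$, so
\[
N\kl(k/N,\theta)\le(2+o(1))(z+1)^2=(2+2\alpha+o(1))\log h.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:imoss}(b)]
The upper bound follows from part (a) as $p\uparrow2+2\alpha$. For the lower bound, fix $0<\delta<\delta^*$ and take $h,\Delta,N$ from Lemma~\ref{lem:bury}. Choose $\zeta>0$ with
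\[
(2+2\alpha)\delta+\zeta<r,\qquad(3+2\alpha)\delta+\zeta<(1-\beta)/2,
\]
and set $M=\lceil h^{2+2\alpha}T^\zeta\rceil$. Then $M=o(R)$ and $M\Delta\to0$.

\paragraph{Step 1: the oracle.}
For $m\le M$, rung $m$ consists of a coin of mean $\theta_m=1/2+m\Delta$ and a guard of value $\theta_m-\Delta$. We draw the reward sequences of these coins in advance. Starting in round $\lceil T/4\rceil$, form $2M$ consecutive windows of $\ell=\lfloor T/(10M)\rfloor$ rounds. They end before $T/2$. Since $\ell/n\to\infty$, the first half of each window contains at least two admissions, and $N=o(\ell)$.

An admitted coin is \emph{pending} while it has been served at most $N$ times. At the start of each window, the oracle checks whether a coin is pending. If none is and a rung remains, its next two proposals are the guard and then the coin of the next rung. All other proposals are null arms. This takes $2M\le R$ refits. The latest coin always exceeds every arm of an earlier rung, and its own guard, by at least $\Delta$.

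\paragraph{Step 2: the first unlucky coin is buried with probability $T^{-o(1)}$.}
Call coin $m$ \emph{clean} if $\hat\mu_s+b_{n/8}(s)\ge\theta_m-\Delta/2$ for all $s$. A buried coin is not clean. By Lemmas~\ref{lem:one}(a) and~\ref{lem:bury}(b), uniformly in $m$,
\[
\P(\text{coin $m$ is not clean})\le q_1=h^{-2-2\alpha+o(1)},\qquad
\P(\text{coin $m$ is buried})\ge q_0=h^{-2-2\alpha-o(1)}.
\]
Let $E$ be the event that some coin is not clean and the first such coin is buried. The coins are independent and $Mq_0\to\infty$, so
\[
\P(E)\ge\frac{q_0}{q_1}\,\P(\text{some coin is not clean})
\ge\frac{q_0}{q_1}\big(1-(1-q_0)^M\big)=T^{-o(1)}.
\]

\paragraph{Step 3: clean coins do not delay the ladder.}
Call a round \emph{wasted} if it is an expansion round, or if the served arm's index exceeds its mean by at least $\Delta/2$. Let $W$ count the wasted rounds. Since $\Delta/2-n^{-1/2}\ge\Delta/4$, Lemma~\ref{lem:one}(b) gives
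\[
\E W\le K+CK\sqrt n/\Delta=O(K+T/h).
\]
By Markov's inequality, $\P(W>M\ell/4)$ is polynomially small in $T$. The event $E'=E\cap\{W\le M\ell/4\}$ thus has probability at least $T^{-o(1)}$.

For $t\ge T/4$ we have $t/K_t\ge n/8$, so a clean coin $m$ has index at least $\theta_m-\Delta/2$. While it is pending, every round that serves another arm is wasted. If it is pending at the end of a window, it was pending throughout the second half, and that window has at least $\ell/4$ wasted rounds. On $E'$, at most $M$ windows end in this way.

Suppose that on $E'$ the first coin that is not clean were never admitted. Then at most $M-1$ windows would start a rung, so at least $M+1$ would start with a clean coin pending. This is a contradiction.

\paragraph{Step 4: conclusion.}
On $E'$, a buried coin is admitted before $T/2$. By Lemma~\ref{lem:bury}(a) it stays pending, so it is the last coin admitted. From round $\tau=\lceil T/2\rceil$ onward, at least $T/2-K-N$ exploitation rounds serve an arm that is worse by at least $\Delta$. Hence
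\[
\E[\mathcal A_T]\ge T^{-o(1)}\Delta\,(T/2-K-N)=T^{(1+\beta)/2+\delta-o(1)}.
\]
Letting $\delta\uparrow\delta^*$ proves the theorem.

The same count applies to the quantity in Lemma~1 of~\cite{imabo}, with this $\tau$ and the last coin as reference arm. That arm is determined before $\tau$, the oracle is a deterministic function of the past, and their growth condition holds in the form $t/K_t\le2T/K_T$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hill}]
With probability $1-O(1/T)$, no draw from $P_0$ hits the path. We work on this event.

For IMOSS, apply Lemma~\ref{lem:bury} with $\delta=1/20$, for which $N\le N'$. The coins $z_m$ with odd $m\le T^{0.15}$ have means $1/2+o(1)$, and each is buried independently with probability at least $T^{-0.11-o(1)}$. With probability $1-o(1)$, one of them is buried. If it is ever admitted, its predecessor acts as its guard, so it never becomes the incumbent. Every served arm then has mean at most $1/2+o(1)$, while $\mu_\rho\ge1-\Delta$.

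For \Credit, Hoeffding's inequality and a union bound show that, with probability $1-O(1/T)$, every empirical mean based on between $N'$ and $T$ pulls has error below $\Delta/2$. On this event, the latest path arm is the incumbent as soon as it has more than $N'$ pulls. Its successor is then admitted within $G\sqrt T$ rounds. Every round that does not serve the latest path arm adds at least $\Delta$ to $\mathcal A_T$. Thus at most $L(N'+1+G\sqrt T)+\mathcal A_T/\Delta$ rounds of the horizon precede the admission of $z_L$, and later rounds cost at most $\mathcal A_T$ in total. Theorem~\ref{thm:credit} gives $\E[\mathcal A_T]=O(T^{3/4}\log T)$, and the claim follows.
\end{proof}

\subsection{The ladder against an arbitrary index}
\label{app:index}

\begin{proof}[Proof of Theorem~\ref{thm:index}]
Set $\eta=1/(480G)$ and $c=\eta/328$. If some $\Delta$-instance has $\E[\mathcal A_T]>\eta T\Delta$, the conclusion already holds, so assume that none does. Define
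\[
K'=K_{\lfloor T/2\rfloor},\qquad
N=\Big\lfloor\frac{\log M}{164\Delta^2}\Big\rfloor,\qquad
\theta_m=\frac13+3m\Delta\quad(1\le m\le2M).
\]
For large $T_0$ and $M_0$, the hypotheses on $\Delta$ and $M$ give
\[
K'\ge K/2,\qquad\theta_m+3\Delta\le\frac23,\qquad\frac{\log M}{328\Delta^2}\le N\le\frac TM.
\]
Let $D_{i,m}$ be the set of reward sequences for which some $1\le s\le N$ satisfies
\[
\max_{t\le T/2}I(i,t;r_1,\dots,r_s)<\theta_m+2\Delta.
\]
Call the pair $(i,m)$ \emph{weak} if an i.i.d.\ Bernoulli$(\theta_m)$ sequence lies in $D_{i,m}$ with probability at least $1/2$.

\paragraph{Step 1: at each level, most positions are weak.}
Consider the $\Delta$-instance whose first arm is a guard of value $\theta_m+\Delta$ and whose other arms are coins of mean $\theta_m$. Let $S$ be the total number of pulls of the coins. The two bounds on the regret give $\E S\le\eta T$ and $\E S\le\eta KN$. In particular, $S\le T/4$ with probability at least $1-4\eta$.

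On that event, the last pull of arm $1$ occurs in an exploitation round $t'\ge3T/4$, after at least $T/2$ earlier pulls. By (I3), its index is then at most $\theta_m+3\Delta/2$, and so is the index of every other arm. By (I2), each arm $2\le i\le K'$ with at most $N$ pulls before $t'$ has its reward sequence in $D_{i,m}$. At most $S/N$ coins have more pulls than that. Therefore
\[
\sum_{i=2}^{K'}\P(\text{the sequence of arm $i$ is not in }D_{i,m})\le4\eta K+\E S/N\le5\eta K.
\]
For each $m$, at most $10\eta K$ of the pairs $(i,m)$ with $2\le i\le K'$ are not weak.

\paragraph{Step 2: a weak position sometimes buries a better coin.}
Let $(i,m)$ be weak, and let $q$ be the probability of $D_{i,m}$ under Bernoulli$(\theta_m+3\Delta)$ rewards. This set depends only on the first $N$ rewards. We use data processing, together with the inequalities
\[
u\log(1/v)-\log2\le\kl(u,v)\le\frac{(u-v)^2}{v(1-v)}.
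\]
They give
\[
\tfrac12\log(1/q)-\log2\le N\kl(\theta_m,\theta_m+3\Delta)\le41N\Delta^2\le\tfrac14\log M.
\]
Hence $q\ge1/(4\sqrt M)$.

\paragraph{Step 3: an increasing chain of weak pairs.}
Let $w=\lfloor K'/M\rfloor$, so that $w-1\ge K/(3M)$ for large $T$. For $j\le M$, window $j$ consists of the positions $(j-1)w+1,\dots,jw$. Its rounds run from the admission of its first position until just before the admission of arm $jw+1$, truncated at $T/2$. Each window has at most $2GT/M$ rounds. Since $M^2\le K$, at most $MGn\le2GT/M$ rounds up to $T/2$ lie outside all windows.

Window $j$ is \emph{usable at level $m$} if it contains a position $i$, other than its first, such that $(i,m)$ is weak. By Step~1, each level has at most $10\eta K/(w-1)\le30\eta M$ unusable windows. So there are at most $60\eta M^2$ unusable pairs $(j,m)$. The $M$ diagonals $\{(j,j+d):1\le j\le M\}$, for $1\le d\le M$, are disjoint. Fix $d$ whose diagonal has at most $60\eta M$ unusable pairs.

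\paragraph{Step 4: the oracle.}
Again, an admitted coin is pending while it has at most $N$ pulls. The oracle reads the history at the start of each window $j$. If no coin is pending and the window is usable at level $m=j+d$, it picks a corresponding weak position $i$. It proposes a guard of value $\theta_m+2\Delta$ at position $i-1$ and a coin of mean $\theta_m+3\Delta$ at position $i$. All other proposals are null arms. This takes at most $M\le R$ refits.

Suppose that the coin's reward sequence lies in $D_{i,m}$. By (I1), the guard's index is at least $\theta_m+2\Delta$. The coin therefore receives at most $N$ pulls up to round $T/2$, and no further coin is proposed. By Step~2, each proposed coin has this property with conditional probability at least $1/(4\sqrt M)$. The number $H$ of proposed coins thus satisfies $\E H\le4\sqrt M$.

\paragraph{Step 5: counting the loss.}
Call a window \emph{stalled} if the same coin is pending at its start and at its end. Any other window is unusable at its level, or proposes a coin, or is the one in which a coin stops being pending. At most $60\eta M+2H$ windows are therefore not stalled.

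In a stalled window, the pending coin exceeds every other admitted arm by at least $\Delta$. Pending coins receive at most $HN\le HT/M$ pulls in stalled windows. It follows that
\[
\frac{\E[\mathcal A_T]}{\Delta}\ge\Big\lfloor\frac T2\Big\rfloor-\big(60\eta M+8\sqrt M+1\big)\frac{2GT}{M}-\frac{4T}{\sqrt M}.
\]
Since $120G\eta=1/4$, the right side is at least $T/8\ge cT$ once $M_0$ and $T_0$ are large enough.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:product}]
We first recall why $\Reg_0(T)\ge c_1\sqrt{KT}$ for every policy, following~\cite{exp3}. When all arms are fair coins, some arm $i\le K'$ has at most $T/K'$ expected pulls. Raise its mean by $\varepsilon=\frac1{16}\sqrt{K'/T}$. Since $\kl(1/2,1/2+\varepsilon)\le4\varepsilon^2$, Pinsker's inequality shows that it now has at most $T/K'+T\sqrt2/16\le T/4$ expected pulls. It is admitted by round $T/2$, so the regret is at least $\varepsilon T/4$.

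In both parts, let $\zeta=\min\{\beta,1-\beta\}/4$.

(a) Write $\Reg_0(T)=a\sqrt{KT}$, with $a\ge c_1$, and let $M=\min\{R,\lfloor T^\zeta\rfloor\}$. Then $\Lambda_R\le C\log(2+M)$. If $M<M_0$ or $a>(c/2)\log M$, the claim follows from $\Reg_0(T)\Reg_R(T)\ge a^2KT$. Otherwise, set
\[
\Delta=\frac{cK\log M}{\Reg_0(T)}\ge2\sqrt{K/T}.
\]
We have $\Delta=O(T^{-(1-\beta)/2}\log T)$, so $M\le\min\{\sqrt K,1/(20\Delta)\}$ for large $T$. Every $\Delta$-instance has regret at most $\Reg_0(T)=cK\log(M)/\Delta$. Theorem~\ref{thm:index} then gives
\[
\Reg_R(T)\ge cT\Delta=\frac{c^2KT\log M}{\Reg_0(T)}.
\]

(b) Take $M=\lfloor T^\zeta\rfloor$, $\delta=\min\{\zeta/2,\ c\zeta/(4C_0)\}$ and $\Delta=T^\delta\sqrt{K/T}$. For large $T$, these satisfy the size conditions of Theorem~\ref{thm:index}, and $C_0\log(2+T^{2\delta})\le c\log M$. Hence $\Reg_\infty(T)\ge cT\Delta=cT^\delta\sqrt{KT}$.
\end{proof}

\end{document}
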